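\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\wt}{\widetilde}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\regret}{\mathrm{Reg}_T(M)}
\DeclareMathOperator{\spn}{sp}

\title{A Short Regret Proof for Factored MDPs\\ with Unknown Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit regret minimization in average-reward factored Markov decision processes (FMDPs) whose scopes are hidden from the learner.
In this paper we give a short, self-contained proof of the regret bound that Rosenberg and Mansour [2021] state for their SLF-UCRL algorithm.
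The main observation is that the optimistic model reproduces the true dynamics exactly when its auxiliary action is drawn at random.
This yields optimism and the bound on the bias together.
The rest needs one confidence event, one martingale and one harmonic sum.
The argument also gives a sharper bound: the leading term grows with the square root of the number of candidate scopes, rather than linearly.
\end{abstract}

\section{Introduction}

In reinforcement learning, an agent acts in a Markov decision process (MDP) that it does not know, and its regret is the reward it loses while learning.
Optimistic algorithms such as UCRL2 \citep{jaksch} have regret of order $\sqrt T$, with a coefficient that is polynomial in the number of states.
When a state is a vector of $d$ components, that number is exponential in $d$.

Factored MDPs \citep{boutilier} avoid this cost by letting each component depend on at most $m$ of the $n$ state and action components, which form its \emph{scope}.
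Regret bounds for known scopes were given by \citet{osband}, \citet{xu} and \citet{talebi}, among others.
\citet{rm} gave the first bound for unknown scopes.
Their algorithm, SLF-UCRL, joins a structure test of \citet{strehl} to the finite optimistic model of \citet{xu}, which builds on \citet{agrawal}.

Their analysis is the only one of this algorithm that we know.
It uses four failure events, proves optimism through a particular extended policy and its stationary distribution, and imports the bound on the bias from \citet{xu}.
It then sums the errors using two further imported lemmas \citep{jaksch,cohen}, and counts the episodes separately.

In this paper we replace these steps with three observations.
First, the true transition law is a \emph{mixture} of optimistic ones.
Averaging the optimistic Bellman equation therefore gives a Bellman inequality in the true MDP, from which both optimism and the bias bound follow.
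No extended policy has to be identified.
This also repairs the original optimism lemma, which is false as stated (Appendix~\ref{app:examples}).
Second, after taking \emph{square roots}, rewards and transitions obey the same confidence bound, whose width depends on the data only through a visit count and the time.
Survival of the true scopes is then the triangle inequality.
Third, one \emph{harmonic sum} bounds the transition errors, the reward errors and the number of episodes.
As a by-product, the factor $\binom nm$ in the leading term becomes $\binom nm^{1/2}$.

The outline of the proof remains that of UCRL2, and the individual tools are known.
Square-root concentration goes back to \citet{okamoto}.
Bounding a bias by hitting times is due to \citet{jaksch} and \citet{bartlett}.
Product distributions are compared factor by factor in \citet{osband}, and Cauchy--Schwarz is combined with a harmonic sum in, for example, \citet{fruit}.
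We prove the forms of these tools that we need.
Beyond elementary probability, we quote only Azuma's inequality, optional stopping, and the solvability of the Bellman equation.

\section{Preliminaries}

Let $M=(S,A,P,R)$ be a finite MDP with rewards in $[0,1]$ and mean reward function $r$, and put $X=S\times A$.
At time $t$ the learner sees $s^t$, plays $a^t$, receives $r^t\sim R(x^t)$ and moves to $s^{t+1}\sim P(\cdot\mid x^t)$, where $x^t=(s^t,a^t)$.
For $h:S\to\mathbb R$ we write $Ph(x)=\sum_{s'}P(s'\mid x)h(s')$ and $\spn(h)=\max h-\min h$.

\begin{definition}
The \emph{diameter} $D$ is the least number such that, for all $s\ne s'$, some stationary policy leads from $s$ to $s'$ in at most $D$ expected steps.
An MDP is \emph{communicating} if $D<\infty$.
\end{definition}

In a finite communicating MDP the optimal long-run average reward, or \emph{gain}, is a number $\lambda\in[0,1]$ independent of the initial state.
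Moreover, some \emph{bias} function $h$ solves the Bellman equation $\lambda+h(s)=\max_a\{r(s,a)+Ph(s,a)\}$ \citep[Chapters 8--9]{puterman}.
We assume that $M$ is communicating, denote its optimal gain by $\lambda^\star$, and set $\regret=\sum_{t=1}^T(\lambda^\star-r^t)$.

\subsection{Factored MDPs}

Let $S=S_1\times\dots\times S_d$ and $X=X_1\times\dots\times X_n$, where $X_i=S_i$ for $i\le d$.
For $U\subseteq\{1,\dots,n\}$, let $x[U]\in X[U]=\prod_{i\in U}X_i$ be the restriction of $x$ to $U$.
A \emph{$U$-cell} is a set of the form $\{x:x[U]=v\}$.

\begin{definition}
$M$ is \emph{factored} with scopes $Z_1^P,\dots,Z_d^P$ and $Z_1^r,\dots,Z_\ell^r$ if
\[
P(s'\mid x)=\prod_{i=1}^d P_i(s'[i]\mid x),\qquad r^t=\frac1\ell\sum_{j=1}^\ell r_j^t .
\]
Here $P_i(\cdot\mid x)$ is determined by $x[Z_i^P]$.
Each $r_j^t\in[0,1]$ is observed, and its law is determined by $x^t[Z_j^r]$.
\end{definition}

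All that the learner knows about the scopes is that their sizes are at most $m$.
Let
\[
\cZ=\{Z:|Z|=m\},\qquad \cU=\{Z\cup Z':Z,Z'\in\cZ\}=\{U:m\le|U|\le2m\},
\]
and put $W=\max_i|X_i|$ and $L=\max_{Z\in\cZ}|X[Z]|$.
Then $\sum_{U\in\cU}|X[U]|\le\binom nm^2L^2$.

\section{Structure Learning in FMDPs}

We state the test of \citet{rm} in a notation that covers transitions and rewards at once.
Transition factor $i$ has one \emph{signal} $y^t=\ind{s^{t+1}[i]=w}$ for each $w\in S_i$, and reward factor $j$ has the single signal $y^t=r_j^t$.
Thus there are at most $dW+\ell$ signals.
For a signal $y$, let $Z_y$ be the true scope of its factor, and let $\mu_y(x)$ be its mean at $x$.

Time is divided into episodes, and episode $k$ starts at time $t_k$.
Given a confidence input $\delta_0$, let $\tau_t=\log(6dWLt/\delta_0)$.
For $U\in\cU$ and $x\in X$ define
\[
N_U^k(x)=\max\bigl\{1,\ \#\{t<t_k:x^t[U]=x[U]\}\bigr\},\qquad
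\bar y_U^k(x)=\frac1{N_U^k(x)}\sum_{t<t_k}y^t\,\ind{x^t[U]=x[U]} .
\]
We omit $k$ and $x$ when they are fixed.
The confidence radii of the algorithm are
\[
\rho_U=\sqrt{\frac{18\tau_{t_k}}{N_U}},\qquad
\epsilon_{y,U}=\begin{cases}
\rho_U\sqrt{\bar y_U}+\rho_U^2&\text{for a transition signal,}\\
\rho_U&\text{for a reward signal.}
\end{cases}
\]
Note that $Z\subseteq U$ implies $\rho_Z\le\rho_U$.
A scope $Z\in\cZ$ is \emph{consistent} for a factor if each signal $y$ of that factor satisfies
\begin{equation}\label{eq:test}
|\bar y_Z(x)-\bar y_U(x)|\le2\epsilon_{y,U}(x)\qquad\text{for all $x\in X$ and all $U\in\cU$ containing $Z$.}
\end{equation}

\section{The SLF-UCRL Algorithm}

Every factor starts with $\cZ$ as its set of \emph{candidates}.
Episode $k$ proceeds as follows \citep[Appendix A]{rm}.
\begin{enumerate}
\item Permanently discard each candidate that violates \eqref{eq:test}.
\item Build the optimistic MDP $\wt M^k$ and obtain its optimal policy $\tilde\pi^k$ from the planning oracle.
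Let $\pi^k(s)\in A$ be the first component of $\tilde\pi^k(s)$.
\item Follow $\pi^k$.
End the episode just before playing a pair $x$ whose $U$-cell, for some $U\in\cU$, has already been visited $N_U^k(x)$ times in this episode.
\end{enumerate}

\subsection{Constructing the Optimistic MDP}

The state space of $\wt M^k$ is $S$.
An extended action $\tilde a=(a,s',Z_1,\dots,Z_d,z_1,\dots,z_\ell)$ consists of an action $a\in A$, a \emph{target} $s'\in S$, and one candidate for each factor.
Evaluate all estimates at $x=(s,a)$.
For the signal $y$ belonging to $(i,w)$, let $Q_i(w)=\max\{0,\bar y_{Z_i}-\epsilon_{y,Z_i}\}$.
Each factor keeps these lower estimates and sends its remaining mass to the target:
\begin{equation}\label{eq:model}
\wt P_i(w)=Q_i(w)+(1-\|Q_i\|_1)\,\ind{w=s'[i]} .
\end{equation}
The transition law and the reward of $\wt M^k$ are
\[
\wt P^k(\cdot\mid s,\tilde a)=\wt P_1\otimes\dots\otimes\wt P_d,\qquad
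\tilde r^k(s,\tilde a)=\frac1\ell\sum_{j=1}^\ell\min\{1,\bar r_{j,z_j}+\rho_{z_j}\},
\]
where $\bar r_{j,Z}$ denotes $\bar y_Z$ for the signal $y=r_j$.
As in the original analysis \citep[Appendices B.1 and B.5]{rm}, optimality is meant in the Bellman sense: $\tilde\pi^k(s)$ attains the maximum in a solution of
\begin{equation}\label{eq:bellman}
\lambda^k+h^k(s)=\max_{\tilde a}\bigl\{\tilde r^k(s,\tilde a)+\wt P^kh^k(s,\tilde a)\bigr\}\qquad(s\in S).
\end{equation}
\citet{rm} also show how to hand $\wt M^k$ to the oracle as a small FMDP.
That reduction concerns running time and plays no part in the regret bound.

\begin{remark*}[Degenerate cases]
On an unvisited cell, the printed pseudocode gives a transition row of mass zero and an episode of length zero.
We use the natural completion: \eqref{eq:model} sends all the mass to the target, and the stopping threshold is $1$.
On visited cells the two descriptions agree.
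If a candidate set becomes empty or \eqref{eq:bellman} has no solution, the learner may continue arbitrarily.
We will see that neither happens outside the failure event.
\end{remark*}

\subsection{Regret Analysis}

For a scope $Y$, let $C(Y)=\sum_{Z\in\cZ}|X[Y\cup Z]|$.
Appendix~\ref{app:proof} contains the complete proof of the following bound.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, and run SLF-UCRL with $\delta_0=\min\bigl\{\delta,\,1/\bigl(\ell\binom nm\bigr)\bigr\}$ on a communicating FMDP with unknown structure.
For every $T\ge1$, with probability at least $1-\delta$,
\[
\regret\le32\,\tau_T\Biggl(D\sum_{i=1}^d\sqrt{|S_i|\,C(Z_i^P)\,T}+\frac1\ell\sum_{j=1}^\ell\sqrt{C(Z_j^r)\,T}\Biggr)+3D\log(eT)\sum_{U\in\cU}|X[U]| .
\]
\end{theorem}

Since $\sqrt{C(Y)}\le\sum_{Z\in\cZ}\sqrt{|X[Y\cup Z]|}$, we recover Theorem 1 of \citet{rm}:
\[
\regret=\wt O\Biggl(\sum_{i=1}^d\sum_{Z\in\cZ}D\sqrt{|S_i|\,|X[Z_i^P\cup Z]|\,T}+\frac1\ell\sum_{j=1}^\ell\sum_{Z\in\cZ}\sqrt{|X[Z_j^r\cup Z]|\,T}\Biggr).
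\]
As there, $\wt O$ suppresses logarithmic factors and the additive cost of switching episodes, which is logarithmic in $T$.
Up to a constant, our additive term is at most the term $D\sum_{Z,Z'}|X[Z\cup Z']|\log T$ in their Appendix B.6.

In the worst case our leading term is $\wt O\bigl(\binom nm^{1/2}dD\sqrt{WL^2T}\bigr)$.
This partly answers their question of whether the multiplicative factor $\binom nm$ is needed.
Their worst-case bound $\wt O\bigl(\binom nm dD\sqrt{WL^2T}\bigr)$ follows for all $T$ with no additive term, because $\regret\le T$ and $\min\{T,b\}\le\sqrt{bT}$.

\begin{remark*}[Confidence input]
The original statement takes $\delta_0=\delta$, and so does ours whenever $\delta\le1/(\ell\binom nm)$.
For larger $\delta$, the cap pays for the union bound over scopes and reward factors, and it adds at most $\log(\ell\binom nm)$ to $\tau_T$.
Some such adjustment is necessary, since otherwise the algorithm can discard every candidate (Appendix~\ref{app:examples}).
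\end{remark*}

\begin{proof}[Proof sketch]
Correct scopes survive the test, and for them $Q_i\le P_i(\cdot\mid x)$.
Draw the coordinates of the target independently, with $s'[i]$ distributed in proportion to $P_i(\cdot\mid x)-Q_i$.
Then the optimistic transition has exactly the true law, which gives $\lambda^k\ge\lambda^\star$ and $\spn(h^k)\le D$.
Any other surviving scope has been tested against its union with the true scope, so its error is controlled by the visit count of that union.
The reciprocals of these counts form a harmonic sum, and each completed episode contributes at least $1$ to it.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{The Failure Event}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, for all episodes $k$, pairs $x$, signals $y$ and sets $U\in\cU$ containing $Z_y$,
\begin{equation}\label{eq:good}
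\bigl|\sqrt{\bar y_U}-\sqrt{\mu_y}\bigr|\le\rho_U/2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar V$ be the average of $q$ independent copies of a variable $V\in[0,1]$ with mean $p>0$.
Convexity gives $\E e^{\theta V}\le\exp(p(e^\theta-1))$ for all real $\theta$.
For $b>0$, Markov's inequality with $\theta=\log(b/p)$ bounds $\Pr(\bar V\ge b)$ when $b>p$, and $\Pr(\bar V\le b)$ when $b<p$, by
\[
\exp\bigl(-q\,[\,b\log(b/p)-b+p\,]\bigr)\le\exp\bigl(-q(\sqrt b-\sqrt p)^2\bigr).
\]
Here we used $\log(b/p)\ge2(1-\sqrt{p/b})$.
Hence $\Pr(|\sqrt{\bar V}-\sqrt p|>c)\le2e^{-qc^2}$ for all $c>0$.
This also holds, trivially, when $p=0$.

If $U\supseteq Z_y$, the values of $y$ at successive visits to a fixed $U$-cell are i.i.d.\ with mean $\mu_y$ (append fresh samples if the visits stop).
Apply the bound to the first $q$ values, with $c^2=3\tau_q/q$.
Summed over signals, cells and $q$, the probability of a violation is at most
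\[
(dW+\ell)\binom nm^2L^2\sum_{q\ge1}2\Bigl(\frac{\delta_0}{6dWLq}\Bigr)^3\le\frac\ell2\binom nm^2\delta_0^3\le\frac\delta2 .
\]
For a cell with $q\ge1$ visits before $t_k$ we have $\tau_q\le\tau_{t_k}$, so $c\le\rho_U/2$.
For an unvisited cell, \eqref{eq:good} holds because $\rho_U\ge2$.
\end{proof}

The \emph{failure event} is that some instance of \eqref{eq:good} is violated.
The next three lemmas are deterministic statements that hold in every episode outside this event.

\begin{lemma}\label{lem:scopes}
Let $y$ be a signal and let $Z\in\cZ$.
\begin{enumerate}
\item[(a)] If $Z\supseteq Z_y$, then $Z$ is a candidate for the factor of $y$, and $|\bar y_Z-\mu_y|\le\epsilon_{y,Z}$.
\item[(b)] If $Z$ is any candidate for that factor, then $|\bar y_Z-\mu_y|\le3\epsilon_{y,Z_y\cup Z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b\in[0,1]$ and $c\in\{1,2\}$,
\begin{equation}\label{eq:convert}
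\bigl|\sqrt b-\sqrt{\bar y_U}\bigr|\le c\rho_U/2\quad\Longrightarrow\quad|b-\bar y_U|\le c\,\epsilon_{y,U},
\end{equation}
as one sees on multiplying by $\sqrt b+\sqrt{\bar y_U}\le\min\{2,\,2\sqrt{\bar y_U}+\rho_U\}$.
Taking $b=\mu_y$ and $c=1$ gives $|\bar y_U-\mu_y|\le\epsilon_{y,U}$ whenever $Z_y\subseteq U\in\cU$.
This proves the estimate in (a).
Adding \eqref{eq:test} at $U=Z_y\cup Z$ proves (b).

Finally, if $Z_y\subseteq Z\subseteq U$, then $\sqrt{\bar y_Z}$ and $\sqrt{\bar y_U}$ both lie within $\rho_U/2$ of $\sqrt{\mu_y}$.
Now \eqref{eq:convert} with $b=\bar y_Z$ and $c=2$ gives \eqref{eq:test}.
This holds for all signals of the factor in all episodes, so $Z$ is never discarded.
\end{proof}

\subsection{Optimism}

\begin{lemma}\label{lem:opt}
Equation \eqref{eq:bellman} has a solution, and every solution satisfies $\lambda^k\ge\lambda^\star$ and $\spn(h^k)\le D$.
\end{lemma}

\begin{proof}
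Fix $x=(s,a)$.
By Lemma~\ref{lem:scopes}(a) we may choose, for each factor, a candidate containing its true scope.
Then $Q_i\le P_i(\cdot\mid x)$, and $\tilde r^k(s,\tilde a)\ge r(x)$ for every target.
Hence there are distributions $\sigma_i$ on $S_i$ with
\[
P_i(\cdot\mid x)=Q_i+(1-\|Q_i\|_1)\,\sigma_i .
\]
Draw the target from $\sigma_1\otimes\dots\otimes\sigma_d$.
By \eqref{eq:model}, the random vectors $\wt P_i$ are independent and have means $P_i(\cdot\mid x)$.
Therefore
\begin{equation}\label{eq:mix}
\E_{\tilde a}\,\wt P^k(\cdot\mid s,\tilde a)=P(\cdot\mid x).
\end{equation}
In particular, every transition that is possible in $M$ is possible in $\wt M^k$.
So $\wt M^k$ is communicating and \eqref{eq:bellman} has a solution.
Any solution has $\lambda^k\le1$, as \eqref{eq:bellman} shows at a maximizer of $h^k$.

A maximum is at least an average, so \eqref{eq:bellman} and \eqref{eq:mix} give
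\[
\lambda^k+h^k(s)\ge r(s,a)+Ph^k(s,a)\qquad\text{for all }(s,a)\in X .
\]
Keep $\lambda^k,h^k$ fixed and consider a fresh trajectory of any stationary policy in $M$.
The inequality says that $h^k(s^{t+1})+\sum_{u\le t}(r(x^u)-\lambda^k)$ is a supermartingale, and its increments are bounded.
Optional stopping after $\kappa$ steps, where $\E\kappa<\infty$, yields
\[
h^k(s^1)\ge\E\Bigl[h^k(s^{\kappa+1})+\sum_{u=1}^{\kappa}\bigl(r(x^u)-\lambda^k\bigr)\Bigr].
\]
First take an optimal policy and a constant $\kappa$.
Dividing by $\kappa$ and letting $\kappa\to\infty$ gives $\lambda^k\ge\lambda^\star$.
Next take a fastest policy from $s$ to $s'$, stopped on arrival.
Each summand is at least $-1$, so $h^k(s)\ge h^k(s')-D$.
\end{proof}

\subsection{Bounding the Deviation}

For a scope $Y$, let $\beta_Y^k(x)=\max_{Z\in\cZ}\rho^k_{Y\cup Z}(x)$, and define
\[
B^k(x)=5D\sum_{i=1}^d\sqrt{|S_i|}\,\beta^k_{Z_i^P}(x)+\frac4\ell\sum_{j=1}^\ell\beta^k_{Z_j^r}(x).
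\]

\begin{lemma}\label{lem:dev}
For every $x=(s,a)$ and every extended action $\tilde a$ with first component $a$,
\[
\tilde r^k(s,\tilde a)+\wt P^kh^k(s,\tilde a)\le r(x)+Ph^k(x)+B^k(x).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scopes}(b), the $j$-th optimistic reward exceeds its true mean by at most $3\rho_{Z_j^r\cup z_j}+\rho_{z_j}\le4\beta_{Z_j^r}$.

For transition factor $i$, put $U=Z_i^P\cup Z_i$ and $u=\sqrt{|S_i|}\,\rho_U$.
If $y$ is the signal of $w\in S_i$, the same lemma gives
\[
P_i(w\mid x)-\wt P_i(w)\le\mu_y-\bar y_{Z_i}+\epsilon_{y,Z_i}\le3\epsilon_{y,U}+\epsilon_{y,Z_i}.
\]
Empirical probabilities sum to at most $1$, so by Cauchy--Schwarz each of the two radii sums over $w$ to at most $u+u^2$.
The total variation distance $\sum_w(P_i(w\mid x)-\wt P_i(w))_+$ is therefore at most $\min\{1,4u+4u^2\}\le5u$.

Couple $P_i(\cdot\mid x)$ and $\wt P_i$ optimally, independently for each $i$.
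The two next states differ with probability at most $5\sum_i\sqrt{|S_i|}\,\beta_{Z_i^P}$.
When they do, their values under $h^k$ differ by at most $D$, by Lemma~\ref{lem:opt}.
\end{proof}

\subsection{Putting Everything Together}

In sums over $t$, let $k$ denote the episode containing $t$.
Let $K$ be the episode containing $T$.
Outside the failure event, Lemma~\ref{lem:opt}, equation \eqref{eq:bellman} at $\tilde\pi^k(s^t)$, and Lemma~\ref{lem:dev} give
\[
\lambda^\star-r^t\le\lambda^k-r^t\le B^k(x^t)+\xi^t+h^k(s^{t+1})-h^k(s^t),
\]
where $\xi^t=r(x^t)-r^t+Ph^k(x^t)-h^k(s^{t+1})$.
The differences $h^k(s^{t+1})-h^k(s^t)$ telescope within each episode, so
\begin{equation}\label{eq:decomp}
\regret\le\sum_{t=1}^TB^k(x^t)+DK+\sum_{t=1}^T\xi^t .
\end{equation}

\paragraph{The first two terms.}
Fix $U\in\cU$.
If step $t$ is the $q$-th visit to its $U$-cell, the stopping rule ensures $q\le2N_U^k(x^t)$.
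Summing $2/q$ over the visits to each cell gives
\begin{equation}\label{eq:harm}
\sum_{t=1}^T\frac1{N_U^k(x^t)}\le2\,|X[U]|\log(eT).
\end{equation}
Since $\log(eT)\le\tau_T$, Cauchy--Schwarz and \eqref{eq:harm} show, for each true scope $Y$, that
\[
\sum_{t=1}^T\beta_Y^k(x^t)\le\Biggl(T\sum_{Z\in\cZ}\sum_{t=1}^T\frac{18\tau_T}{N^k_{Y\cup Z}(x^t)}\Biggr)^{1/2}\le6\tau_T\sqrt{C(Y)\,T}.
\]
In each episode $k<K$, some $U$-cell receives exactly $N_U^k$ visits, and together these visits contribute $1$ to the left side of \eqref{eq:harm}.
Summing over $U$ gives $K\le1+2\log(eT)\sum_{U\in\cU}|X[U]|$.

\paragraph{The last term.}
Redefine $\xi^t$ to be $0$ whenever $h^k$ is undefined or $\spn(h^k)>D$.
This condition is known before step $t$, and it never occurs outside the failure event.
The $\xi^t$ are now martingale differences with $|\xi^t|\le D+1$.
Azuma's inequality states that $\Pr(\sum_{t\le T}\xi^t>b)\le\exp(-b^2/(2T(D+1)^2))$ for $b>0$.
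Thus, with probability at least $1-\delta/2$,
\[
\sum_{t=1}^T\xi^t\le(D+1)\sqrt{2T\log(2/\delta)}\le2(D+1)\tau_T\sqrt T .
\]

By Lemma~\ref{lem:conc} and a union bound, we may substitute these estimates in \eqref{eq:decomp} with probability at least $1-\delta$.
This gives
\begin{align*}
\regret\le{}&30\tau_TD\sum_{i=1}^d\sqrt{|S_i|\,C(Z_i^P)\,T}+\frac{24\tau_T}\ell\sum_{j=1}^\ell\sqrt{C(Z_j^r)\,T}\\
&+3D\log(eT)\sum_{U\in\cU}|X[U]|+2(D+1)\tau_T\sqrt T .
\end{align*}
As $C(Y)\ge1$, raising the constants $30$ and $24$ to $32$ absorbs the last term.
This proves Theorem~\ref{thm:main}. \qed

\section{Two Examples}\label{app:examples}

The proof does not use these examples.
They explain two of our departures from \citet{rm}.

\begin{remark*}[Why the target is random]
Their Lemma 4 asserts, for every $h$, that the true scopes and the target $\arg\max h$ give $\wt P^kh\ge Ph$.
Take $S=\{0,1\}^2$ and a pair $x$ that leads to $(0,0)$ with certainty.
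Suppose its cells have been visited equally often, and often enough that $Q_1(0)=Q_2(0)=1-\eta$ with $0<\eta<2/3$.
Let $h(0,0)=1$, $h(1,1)=2$, and $h=0$ elsewhere.
The target $(1,1)$ gives
\[
\wt P^kh=(1-\eta)^2+2\eta^2<1=Ph .
\]
The factors move toward the target independently, so the free mass does not all arrive there.
Identity \eqref{eq:mix} avoids having to find a good target.
\end{remark*}

\begin{remark*}[Why the confidence input is capped]
Take $m=1$, a single action, and two state bits that cycle by $(b_1,b_2)\mapsto(b_2,1-b_1)$.
Let all $\ell$ reward factors be independent fair coins, and keep $\delta_0=\delta$ fixed.
The episode times and the radii are then deterministic and do not depend on $\ell$.
Fix an episode $k$ in which all reward radii are below $1/10$.
As $\ell\to\infty$, with probability tending to $1$ some reward factor equals $b_1b_2$ at every step before $t_k$.
For that factor, each state bit violates \eqref{eq:test} with a difference close to $1/2$, and the action coordinate violates it with a difference close to $1/4$.
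No candidate remains, so $\wt M^k$ has no actions.
\end{remark*}

\end{document}
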